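# Locally Self-Adjusting Networks of Arbitrary Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Huq and Ghosh gave self-adjusting algorithms for skip graphs and hypercubes whose cost depends on the *working set number* of the communicating pair. They identified the rigidity of the hypercube as the main obstacle. We ask whether any topology is too rigid to have a working set property, and show that none is.

For a connected graph, let $\rho(T)$ be the least radius at which every ball has at least $T$ vertices. On every connected topology, our deterministic algorithm keeps every pair with working set number $T$ within distance $O(\rho(T))$ at all times. The constant is absolute, and no algorithm can guarantee less than $\rho(T)/4$. A request rearranges only a ball of radius $O(\rho(T))$. This takes $O(\rho(T))$ rounds when message size and memory are unrestricted. Pairs not yet joined by a chain of requests are given $T=n$, the number of nodes.

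We also show that space-filling curves cannot give this result. For every $C$ there is a tree with no vertex ordering in which, for all $T$, any $T$ consecutive vertices have diameter at most $C\rho(T)$.

## 1 Introduction

A self-adjusting network keeps its shape and changes which node occupies which position, so that recent partners stay close. Huq and Ghosh [7, 8] measure recency by the working set number of a pair $(u,v)$. This is the size of the component of $u$ in the graph of the requests made since $u$ and $v$ last communicated.

In a rigid topology these components compete for space. It is observed in [8] that groups of sizes 3, 3 and 2 do not fit the recursive halving of a 3-cube. The problem persists in every dimension. Divide $n=2^N$ nodes into triples and one group of size $n \bmod 3$. No union of groups has size $n/2$, so the very first halving separates two members of a group of size at most three.

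Is this a defect of recursive halving, or can a topology really prevent small working sets from staying together? One obstacle is plain: $T$ nodes need a ball with $T$ positions. We prove that, up to an absolute constant, this is the only obstacle in every connected graph.

| | DSG [7] | DyHypes [8] | AnyHost |
|---|---|---|---|
| Topology | skip graphs | hypercube | any connected graph |
| Routing cost | $O(\log T)$ | $O(\log T)$, expected and amortized | $O(\rho(T))$, worst case |
| Total cost over the lower bound | $O(\log n)$ | $O(\log\log n)$ | $O(1)$ |
| Messages and memory | $O(\log n)$ bits | $O(\log n)$ bits | unrestricted |

*Table 1: Summary of results. The entries for DSG and DyHypes are those reported in [8].*

For example, $\rho(T)=\Theta(T^{1/d})$ on cubical tori of fixed dimension $d$. It is $\Theta(\log T)$ on complete binary trees and bounded-degree expanders, and $\Theta(\lceil \log T/\log(2\log n/\log T)\rceil)$ on the hypercube.

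Earlier working set bounds treat one topology at a time. Besides [7, 8], there is one for complete trees with a single source [3]. On meshes, a bound follows from locality-preserving indexings [11], as Section 6 explains. Our bounds are optimal in the worst case for each topology and each $T$. We do not claim a competitive ratio on each request sequence; see [2] for that measure when swaps are charged.

### 1.1 Our Contributions

1. Every hierarchy on $n$ nodes can be placed bijectively on every connected $n$-vertex graph so that each cluster $X$ has diameter $O(\rho(|X|))$ (Theorem 2).
2. The algorithm AnyHost maintains such a placement online, with local transformations and unrestricted message size (Theorem 3). It matches a lower bound on every topology (Theorem 1).
3. Trees need not have space-filling curves of comparable locality (Theorem 4).

## 2 Model and Definitions

The *host* $H$ is a connected graph with $n\ge2$ vertices, called *positions*. We write $d$ for its distance and $B(x,r)$ for its closed balls. A *placement* is a bijection from the set $V$ of $n$ *nodes* to the positions.

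**Definition (*Volume Radius*).** $\rho(T)$ is the least integer $r$ such that every ball of radius $r$ has at least $\min(T,n)$ vertices.

Thus $\rho(2)=1$ and $\rho(n)$ is the diameter. For integers $T\ge2$ and $q\ge1$,
$$\rho(qT)\le(3q-2)\,\rho(T).\tag{1}$$
To see this, put $r=\rho(T)$ and $R=(3q-2)r$. Unless $B(x,R)$ is all of $H$, a shortest path of length $R$ starts at $x$. The balls of radius $r$ around its vertices at distances $0,2r+1,\dots,(q-1)(2r+1)$ are disjoint subsets of $B(x,R)$.

### 2.1 Computational and Self-Adjusting Model

Requests $\sigma_1,\sigma_2,\dots$ are pairs of distinct nodes. They carry their time $t$ and are served one after another. After routing $\sigma_t=(u,v)$, the algorithm changes the placement, and it must leave $u$ and $v$ adjacent. A node moves by contacting the occupant of its target position and taking over its links.

The host is known to all nodes, and cost is measured in synchronous rounds. Unlike [8], we do not bound message size or memory (the $\mathcal{LOCAL}$ model). The remark after Theorem 3 gives the reason.

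## 3 Working Set Property

For $1\le s\le t$, let $\mathcal G(s,t)$ be the graph on $V$ with edges $\sigma_s,\dots,\sigma_{t-1}$.

**Definition (*Working Set Number* [8]).** If $u$ and $v$ last communicated at time $s<t$, then $T_t(u,v)$ is the size of their component in $\mathcal G(s,t)$. If they never communicated but are connected in $\mathcal G(1,t)$, it is the size of that component. Otherwise it is $n$.

In the last case [8] uses a value that depends on hypercube coordinates. At most $n-1$ requests of any sequence fall in this case.

**Definition (*Hierarchy*).** A hierarchy is a family of subsets of $V$, called *clusters*, which contains $V$ and all singletons, and in which any two members are nested or disjoint.

The hierarchy *at time $t$* consists of $V$ and the components of all the graphs $\mathcal G(s,t)$. In every case, $T_t(u,v)$ is the size of a cluster containing $u$ and $v$.

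**Lemma 1 (Cluster Lemma).** *Let $\sigma_t=(u,v)$, and let $X$ be a cluster at time $t$ containing $u$ and $v$. Then $X$ is a cluster at time $t+1$, and the two hierarchies differ only in subsets of $X$.*

*Proof.* Suppose that the edge $uv$ joins two components of $\mathcal G(s,t)$. Each of them contains exactly one of $u,v$, so each is a proper subset of $X$. These two components are replaced by their union, and no other component changes. ∎

**Theorem 1 (Lower Bound Theorem).** *Let $2\le T\le n$. On every host, every deterministic online algorithm has arbitrarily long request sequences in which each request after the first $n^2$ has working set number at most $T$ and distance at least $\rho(T)/4$.*

*Proof.* For $T=2$, repeat one pair. Otherwise let $k=\lceil T/2\rceil\ge2$ and divide $V$ into groups of sizes between $k$ and $2k-1\le T$. First request all pairs inside each group. As long as requests stay inside groups, all these pairs have working set number at most $T$.

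Some position $x$ has $|B(x,\rho(k)-1)|<k$. In every placement, the node at $x$ therefore has a member of its group at distance at least $\rho(k)$. By (1), this is at least $\rho(T)/4$. Always request such a pair. ∎

The distant pair exists in every placement. Hence not even a randomized or offline algorithm can guarantee a distance below $\rho(T)/4$ for all pairs.

## 4 Proposed Algorithm

### 4.1 Major Algorithmic Challenges

We divide the host into nested cells and send clusters to smaller and smaller cells. There are three difficulties.

First, cluster sizes do not add up to cell sizes, and the host has no spare positions. Second, rounding errors from many cells can accumulate, and removing them later would force a small cluster apart. Third, a change to a small cluster must not set off a long chain of corrections.

### 4.2 Our Key Idea

We control the net number of nodes that still have to cross certain edges of one fixed spanning tree. Whenever clusters are broken into smaller ones, neighbouring cells trade the pieces, so that these numbers drop to the new piece size. Each cell reserves one supply of pieces for trading with its parent and siblings, and another for trading with its children. The trades are then independent of each other, which keeps updates local.

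The same tree must serve at all scales, so it must preserve the volume of balls.

**Lemma 2 (Backbone Lemma).** *$H$ has a rooted spanning tree $F$ such that, for every integer $r\ge1$, every ball of $F$ of radius $2^{15}r$ contains a ball of $H$ of radius $r$.*

Growth-preserving spanning trees were asked for by Kontogeorgiou and Winter [9, Question 5.1]. We use this finite form as a tool and prove it in the Appendix. Related partition hierarchies have clusters that need not be connected [4], or meet a different requirement with polylogarithmic parameters [5].

### 4.3 Notations

Let $o$ be the root of $F$. Every vertex counts as its own ancestor and descendant.

**Definition (*Head and Cell*).** A *$j$-head* is $o$, or a vertex whose depth is a multiple of $2^j$ and which has a descendant $2^j-1$ steps below it. The *$j$-cell* of a $j$-head $x$ consists of the vertices whose nearest $j$-head ancestor is $x$.

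The $0$-cells are single vertices, and the $j$-cells refine the $(j+1)$-cells. Let $J$ be the first level with only one cell. The $j$-cells form a rooted tree, and we order them by their heads in a fixed depth-first preorder of $F$. A *run* is a set of consecutive members of an ordered list.

Three facts follow from the definition.

- **(C1)** Every vertex is fewer than $2^{j+1}$ steps below the head of its $j$-cell. Otherwise the vertex $2^j$ steps down that path would be a head.
- **(C2)** The head of a child cell is exactly $2^j$ steps below the head of its parent cell.
- **(C3)** For $1\le j<J$, every $j$-cell contains a ball of $F$ of radius $2^{j-1}-1$. As its centre, take a vertex $2^{j-1}$ steps below the head.

Let $M_j$ be the smallest size of a $j$-cell, and put $\mu_j=\lfloor M_j/17\rfloor$. Then $0=\mu_0\le\mu_1\le\cdots$.

**Definition (*Item*).** A *$j$-item* is a maximal cluster among those of size at most $\mu_j+1$.

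The $j$-items partition $V$, and the $(j-1)$-items refine them.

**Definition (*Balanced Assignment*).** A level-$j$ assignment sends each $j$-item to a $j$-cell. The *surplus* $\delta(D)$ of a cell $D$ is the number of nodes sent to it, minus $|D|$. Its *excess* $e(D)$ is the total surplus of $D$ and all cells below it. The assignment is *balanced* if every run $D_a,\dots,D_b$ of children of a cell satisfies
$$|e(D_a)+\dots+e(D_b)|\le4\mu_j .$$

The root cell has excess $0$, and $\delta(D)$ is $e(D)$ minus the total excess of the children of $D$. Hence a balanced assignment has $|\delta(D)|\le8\mu_j$, and every cell holds at least $9\mu_j$ nodes. A balanced level-$0$ assignment is a placement.

### 4.4 The Algorithm: AnyHost

A *row* is a sequence of items. To *cut a row at $p$* is to divide it at the first item boundary preceded by at least $p$ nodes. Both ends of the row count as boundaries. Items are sorted by their least node identifier.

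At level $J$, all items go to the only cell. For $j=J,\dots,1$, we pass from level $j$ to level $j-1$ in three steps.

1. **Split.** In each $j$-cell $D$, break the items into $(j-1)$-items, sort them, and cut the row at $4\mu_j$. Call the first part $U(D)$ and the second $L(D)$. We write $|U(D)|$ and $|L(D)|$ for their numbers of nodes.

2. **Exchange.** For each $j$-cell $D$ with children $D_1,\dots,D_k$, form the row $U(D_1),\dots,U(D_k),L(D)$. Cut it at
$$p_i=\sum_{a\le i}\bigl(|U(D_a)|-e(D_a)\bigr),\qquad i=1,\dots,k.$$
Give the resulting parts to $D_1,\dots,D_k,D$, in this order. All rows are processed simultaneously, and the root cell keeps its part $U$.

3. **Distribute.** Let $E_1,\dots,E_q$ be the $(j-1)$-cells inside $D$. Sort the items now held by $D$, and cut the row at $|E_1|+\dots+|E_i|$ for $i=1,\dots,q-1$. Give the parts to $E_1,\dots,E_q$.

We call the level-$0$ result the *canonical placement* of the hierarchy. Identifiers are chosen so that the initial placement is canonical. After each request, AnyHost computes the canonical placement of the new hierarchy.

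To provide the direct link, it also keeps a set of disjoint *swaps*, each exchanging two positions. The actual placement is the canonical one followed by these swaps. After a request $(u,v)$, let $x$ and $y$ be the new canonical positions of $u$ and $v$, and let $x'$ be a neighbour of $x$. Cancel the swaps involving $x$, $x'$ or $y$. Then add the swap of $x'$ and $y$ if they differ.

### 4.5 Distributed Implementation

The *state* of a cell consists of its items and its excess. It is stored at the head of the cell and stays there when the occupant changes. Each node stores the time of its last request with each partner.

On a request $(u,v)$, node $u$ looks up its $i$-item for $i=0,1,\dots$ by flooding to distance $O(2^i)$. It stops at the first level $j$ at which this item contains $v$, or at $j=J$. It then collects all data within distance $O(2^j)$, computes the changes and announces them. Lemmas 4 and 5 show that these radii suffice.

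## 5 Analysis

**Lemma 3 (Balance Lemma).** *All the cuts exist, and the assignment at every level is balanced.*

*Proof.* Level $J$ is balanced. Assume that level $j\ge1$ is balanced, and write $\mu=\mu_j$ and $\mu'=\mu_{j-1}\le\mu$. A cut in a row of $(j-1)$-items overshoots its target by an amount in $[0,\mu']$.

*Split.* Each cell holds at least $9\mu$ nodes. Hence $4\mu\le|U(D)|\le5\mu$ and $|L(D)|\ge4\mu$.

*Exchange.* Since $e(D_a)\le4\mu\le|U(D_a)|$, the targets $p_i$ are nonnegative and nondecreasing. Since $-\sum_a e(D_a)\le4\mu\le|L(D)|$, the last target lies within the row.

Only the row of $D$ moves nodes into or out of the subtree of a child $D_a$. Write $e'$ and $\delta'$ for excess and surplus after this step. By the choice of $p_i$, the sum $e'(D_1)+\dots+e'(D_i)$ equals the overshoot of the $i$-th cut, so it lies in $[0,\mu']$. Consequently,
$$|e'(D_a)+\dots+e'(D_b)|\le\mu'\quad\text{for every run of children.}\tag{2}$$
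In particular $|e'(D)|\le\mu'$ for every cell, and so $\delta'(D)=e'(D)-\sum_a e'(D_a)\in[-2\mu',\mu']$.

*Distribute.* The cell $D$ now holds at least $|D|-2\mu'\ge|D|-|E_q|$ nodes, so the cuts exist. The sum $\delta(E_1)+\dots+\delta(E_i)$ is an overshoot for $i<q$, and equals $\delta'(D)$ for $i=q$. All these sums lie in $[-2\mu',\mu']$. Therefore
$$|\delta(E_a)+\dots+\delta(E_b)|\le3\mu'\quad\text{for all }a\le b.\tag{3}$$

Now take a run of children of a $(j-1)$-cell $E\subseteq D$, together with all their descendant cells. These cells are consecutive in preorder. They therefore consist of a run of $E_1,\dots,E_q$ and the entire subtrees of a run of children of $D$; either run may be empty. By (2) and (3), their total surplus is at most $4\mu'$ in absolute value. ∎

The *site* of an item is the head of the cell to which it is assigned.

**Lemma 4 (Drift Lemma).** *The canonical position of a node is within distance $2^{j+3}$ in $F$ of the site of its $j$-item.*

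*Proof.* At level $i$, Exchange moves an item at most to a parent, child or sibling cell. By (C2), the head changes by at most $2^{i+1}$. By (C1), Distribute changes it by less than $2^{i+1}$. The total is at most $\sum_{i=1}^{j}2^{i+2}<2^{j+3}$. ∎

For $T\ge2$, let $j(T)$ be the least $j$ such that $\mu_j+1\ge T$ or $j=J$. We claim that
$$2^{j(T)}\le2^{23}\rho(T).\tag{4}$$
Let $j$ be least with $2^{j-1}>2^{15}\rho(17T)$. By (1), $2^j\le2^{17}\cdot49\,\rho(T)$. If $j<J$, then (C3) and Lemma 2 give $M_j\ge\min(17T,n)$. As $M_j<n$, this means $\mu_j\ge T$. So $j(T)\le j$ in every case, which proves (4).

**Theorem 2 (Placement Theorem).** *For every connected host and every hierarchy, each cluster $X$ has diameter at most $2^{27}\rho(|X|)$ in the canonical placement.*

*Proof.* Assume $|X|\ge2$ and put $j=j(|X|)$. Either $X$ lies in one $j$-item, or $j=J$ and all sites equal $o$. By Lemma 4, the diameter of $X$ is at most $2^{j+4}$. Now apply (4). ∎

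On a vertex-transitive host, every set of $T$ positions has diameter at least $\rho(T)$. There, all clusters are simultaneously within a constant factor of the most compact sets of their sizes.

**Lemma 5 (Locality Lemma).** *Let $X$ be the smallest cluster containing the requested pair $(u,v)$, and let $j=j(|X|)$. The request changes states and canonical positions only within distance $O(2^j)$ of the canonical position of $u$. The changes are determined by the data held within distance $O(2^j)$.*

*Proof.* If $j=J$, then (C1) puts the whole host within this distance. Otherwise $X$ lies in a $j$-item, with site $z$. By Lemma 1, the items at levels $j,\dots,J$ do not change, and hence neither do the states at these levels.

Call a cell *affected* if its state changes or if it held a node of $X$ before the request. At level $j$, only the cell of $z$ is affected. By Lemma 1, the items of an unaffected cell break up exactly as before.

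Consider the $(i-1)$-cells inside an $i$-cell $D$. Their states depend only on the states of $D$, its parent, its children and its siblings, and on how the items of those cells break up. Their nodes also come from those cells. So the head of an affected $(i-1)$-cell is within $2^{i+2}$ of the head of an affected $i$-cell. All affected heads, including those of level $0$, are therefore within $2^{j+3}$ of $z$. By Lemma 4, so is the canonical position of $u$.

Recomputing these states requires only old states of levels at most $j$ stored within $O(2^j)$ of $z$, and the clusters inside their items. Whether a proper subset of $V$ is a cluster depends only on the last request times stored by its own nodes. By Lemma 4, these nodes are also within $O(2^j)$ of $z$. ∎

**Theorem 3 (Working Set Theorem).** *There is an absolute constant $C$ such that the following hold on every connected host and for every request sequence.*

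1. *At every time $t$, AnyHost keeps every pair $u,v$ within distance $C\rho(T_t(u,v))$.*
2. *A request $\sigma_t=(u,v)$ moves only nodes within distance $C\rho(T_t(u,v))$ of $u$, and leaves $u$ and $v$ adjacent.*
3. *With unrestricted messages and memory, routing and transformation together take at most $C\rho(T_t(u,v))$ rounds.*

*Proof.* Just after a request $(u,v)$, the set $\{u,v\}$ is a cluster. By Theorem 2, the new swap has length at most $2^{27}+1$, and it makes $u$ and $v$ adjacent. As the swaps are disjoint, every node is always within $O(1)$ of its canonical position. Since $\rho(T)\ge1$ for $T\ge2$, this affects only the constants.

Part 1 follows from Theorem 2, because $T_t(u,v)$ is the size of a cluster containing $u$ and $v$.

The search of Section 4.5 stops at the level $j=j(|X|)$ of Lemma 5, after $\sum_{i\le j}O(2^i)=O(2^j)$ rounds. By that lemma, collecting the data, announcing the changes and moving the nodes take $O(2^j)$ more rounds. Finally, $|X|\le T_t(u,v)$, so (4) gives parts 2 and 3. ∎

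**Remark.** On a general host, part 1 can force heavy traffic through one edge. Take a complete binary tree of large height $h$, where $\rho(T)\le2\lceil\log_2T\rceil$. Form groups as in Theorem 1, with $k=n^{\Omega(1)}$ chosen so that $C\rho(4k)<h/3$. The groups holding the leftmost and rightmost leaves lie in two subtrees rooted at depth $\lceil h/2\rceil$. After a request between these groups, their union has diameter below $h/3$, so one group has left its subtree entirely. Carrying $O(1)$ nodes per host edge per round would take $n^{\Omega(1)}$ rounds, although $\rho(n)=O(\log n)$.

## 6 Space-Filling Curves Are Not Enough

**Definition (*Local Ordering*).** An ordering $x_1,\dots,x_n$ of the positions is *$C$-local* if $d(x_a,x_b)\le C\rho(|a-b|+1)$ for all $a,b$.

Such an ordering gives a simpler algorithm: keep each cluster on an interval, and reorder only the interval of the cluster $X$ of Lemma 1. The Hilbert curve is such an ordering for the square mesh [11]. For $|a-b|=1$, Sekanina's theorem [12] gives the inequality with $C=3$ in every connected graph. We show that it has no version covering all scales.

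**Theorem 4 (No-Curve Theorem).** *For every integer $C\ge1$, there is a finite tree with no $C$-local ordering.*

*Proof Idea.* We spread the volume thinly over many branches. An interval that collects enough vertices must then enter every branch of some smaller copy of the construction. Other parts of the ordering must enter the same branches again. The fact that large subtrees contain complete patterns is an elementary case of a phenomenon studied in [6].

*Proof.* A *gadget* is a rooted tree with some designated vertices, its *exits*, all at the same depth. To *stack* $B$ after $A$ is to identify each exit of $A$ with the root of a new copy of $B$. The exits of the result are those of the copies of $B$.

Let $Q_0$ be a path with $2C+1$ edges from its root to its single exit. Call its middle edge a *neck*, and put $m_0=1$.

Suppose that $Q_{j-1}$ has $q$ exits. Let $k=10C$, and choose positive integers $n_1,\dots,n_k$ in turn so that
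$$(q-1)^{n_1+\dots+n_i}\big/q^{n_i}\le1/(4k).\tag{5}$$
For each $i$, stack $n_i$ layers of $Q_{j-1}$. Choose $L=L_j$ larger than the exit depth of all $k$ stacks, and extend every exit by a path to depth $L$. The ends of these paths are the new exits. Attach $m_{j-1}$ leaves to each new path vertex. In the $i$-th stack, also attach $m_j/q^{n_i}$ *marked* leaves to each new exit. Call the result *stage $i$*.

Stack stages $1,\dots,k$ to form an *arm*. Let $Q_j$ consist of three arms with a common root. Within $Q_j$, "marked" refers only to the leaves just introduced. Choose $m_j$ to be a multiple of every $q^{n_i}$ and at least twice the number of unmarked vertices of $Q_j$. That number does not depend on $m_j$.

The host is $H=Q_{2C+1}$. It satisfies
$$\rho(m_j)\le3L_j\qquad(1\le j\le2C+1).\tag{6}$$
Indeed, each vertex of a copy of $Q_j$ lies in a stage, which has diameter at most $2L_j+2\le3L_j$ and has $m_j$ marked leaves. Every other vertex is within distance 2 of $m_{j'-1}\ge m_j$ leaves, for some $j'>j$.

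Suppose that $H$ has a $C$-local ordering. A *step* is a pair of consecutive vertices, and it *crosses* the edges of the path between them. Steps have length at most $C$. A step crossing a neck therefore has an end among the first $C$ vertices below it. So each neck is crossed by at most $2C$ steps.

An interval of the ordering *reaches* a vertex if it contains one of its descendants. The following claim, applied to the whole ordering with $j=2C+1$, gives a contradiction.

*Claim. If an interval $I$ reaches every exit of a copy $Q$ of $Q_j$, then some neck of $Q$ is crossed by at least $j$ steps of $I$.*

This is trivial for $j=0$. Let $j\ge1$, and measure depth from the root of $Q$. Choose an arm such that neither end of $I$ descends from a non-root vertex of the arm. Since $I$ reaches the exits of this arm, it contains a vertex $x$ of the arm at depth between $5CL$ and $5CL+C$.

Let $A$ be the interval of $m_j$ vertices starting at $x$. By (6), its vertices are within $3CL$ of $x$. They are thus non-root vertices of the arm, of depth less than $10CL$. In particular, $A$ ends before $I$ does, and $A$ reaches no exit of $Q$. At least $m_j/2$ of its vertices are marked.

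Suppose that $A$ misses an exit of every copy of $Q_{j-1}$ in the arm. Then it reaches at most $(q-1)^{n_1+\dots+n_i}$ exits of copies of stage $i$. By (5), it contains at most $m_j/4$ marked leaves, which is false. So $A$ reaches all exits of one such copy. By induction, a neck $e$ of that copy is crossed by at least $j-1$ steps of $A$.

Some exit of $Q$ lies below $e$, so $I\setminus A$ contains a vertex $y$ below $e$. Neither end of $I$ lies below $e$. The part of $I$ that runs from $y$ away from $A$ therefore crosses $e$ once more. ∎

## 7 Conclusion

On every connected topology, the best possible distance guarantee for working set number $T$ is $\Theta(\rho(T))$, and local transformations maintain it. Rigidity costs only a constant factor, which we have not tried to optimize.

Two questions remain. AnyHost may move nearby nodes that are outside the working set, and we do not know whether this can always be avoided. The trees of Theorem 4 are highly irregular, and we do not know whether all vertex-transitive graphs have $C$-local orderings for an absolute $C$.

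## Appendix: Proof of Lemma 2

A *scale* is one of the numbers $1,32,32^2,\dots$. We grow $F$ from a single vertex $o$ by attaching shortest paths of $H$. The attachment rule is related to the Prim–Dijkstra rule [1], and step 4 below is McShane's Lipschitz extension [10]. Throughout, $d$ and $B$ refer to $H$, and *steps* are counted in $F$.

**Procedure Grow$(U,R)$.** Here $R$ is a scale, and every vertex of $U$ is within distance $R$ of the current tree. The call has its own function $\psi$, initially $0$ on the current tree. While some $y\in U$ has $d(y,F)>R/32$, do the following.

1. Let $F^-$ be the current tree. Call $(y,w)$ *admissible* if $y\in U$, $d(y,F^-)>R/32$, and $w$ minimizes $\psi(w)+d(y,w)$ over $F^-$. Choose an admissible pair for which $\tau=\psi(w)$ is least.
2. Add a shortest path $w=x_0,x_1,\dots,x_\ell=y$. Call it a *line of scale $R$*.
3. For each scale $s\le\ell/32$, in increasing order, run Grow$(U_s,s)$ with $U_s=\bigcup_{32s\le h\le\ell}B(x_h,s)$. These are the *subcalls* of the line.
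4. For each vertex $z$ added in steps 2 and 3, set
$$\psi(z)=\min_{w'\in F^-}\bigl(\max(\psi(w'),\tau)+d(z,w')/2\bigr).$$

The *main calls* are Grow$(V(H),R)$ for all scales $R$ in decreasing order, starting above the diameter. After the call with $R=1$, the tree is spanning.

**Properties of a call.** We prove by induction on $R$ that a call keeps $F$ a tree, terminates, and has the following properties.

- **(a)** Each of its lines has $R/32<\ell\le R$, and $d(x_h,F^-)\ge h/3$ for all $h$.
- **(b)** A vertex added by a subcall of scale $s$ has an ancestor among $x_1,\dots,x_\ell$ within $4s$ steps.
- **(c)** Each vertex added during the call is within distance $R$ of $U$. It has an ancestor within $3R$ steps in the tree that existed when the call began.

The successive values of $\tau$ do not decrease. Indeed, new vertices have $\psi\ge\tau$, and an admissible pair whose second vertex is old was already admissible in the previous iteration.

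It follows that $\max(\psi,\tau)$ is $\frac12$-Lipschitz on $F^-$ with respect to $d$. This holds initially, step 4 preserves it, and so does increasing $\tau$.

*Proof of (a).* By admissibility, $\ell>R/32$ and $\tau+\ell\le R$. Also, for all $w'\in F^-$,
$$\psi(w')+d(x_h,w')\ge\tau+h.\tag{7}$$
The Lipschitz property gives $\psi(w')\le\tau+d(x_0,w')/2\le\tau+(h+d(x_h,w'))/2$. Together these give $d(x_h,w')\ge h/3$. In particular, the line meets $F^-$ only in $x_0$. Thus $F$ remains a tree and grows in every iteration.

*Proof of (b).* Let $z$ be added by the subcall of scale $s$. By (c) for that subcall,
$$d(z,x_h)\le2s\quad\text{for some }h\ge32s.\tag{8}$$
Hence $d(z,F^-)\ge32s/3-2s>3s$. The ancestor supplied by (c) is therefore outside $F^-$. It is on the line or was added by a subcall of smaller scale. Repeating the argument, we reach the line within $3s(1+1/32+\cdots)\le4s$ steps.

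*Proof of (c).* The line lies within $\ell\le R$ of $y$. By (8), so does every vertex added by its subcalls.

Since $\max(a,\tau)\ge(a+\tau)/2$, inequality (7) gives $\psi(x_h)\ge\tau+h/2$. Taking $w'=x_0$ in step 4 shows that equality holds. For $z$ as in (8), it follows that $|\psi(z)-\tau-h/2|\le s$. So $\psi\le\tau+\ell\le R$ on all new vertices.

By (b) and (8), $z$ reaches the line within $4s$ steps, at some $x_{h'}$ with $h'\le h+6s$. It therefore reaches $x_0$ within
$$h+10s\le3(h/2-s)\le3(\psi(z)-\tau)$$
steps. The last bound also holds for vertices of the line. By induction over the iterations, every added vertex $z$ reaches the initial tree within $3\psi(z)\le3R$ steps. This completes the induction on $R$.

**Reaching a large scale.** Give each vertex the scale of the line that added it, and give $o$ infinite scale.

- **(d)** For each scale $s$, every vertex has an ancestor of scale greater than $s$ within $8s$ steps.

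By (c), at most $3s(1+1/32+\cdots)\le4s$ steps lead to $o$ or to a vertex $z$ added during a main call of scale greater than $s$. If $z$ has scale at most $s$, take the outermost call of scale at most $s$ that was active when $z$ was added. It is a subcall of a line of scale greater than $s$. By (b), $4s$ more steps suffice.

**Capturing a ball.**

- **(e)** Let $s\ge32$ be a scale, and let $x=x_h$ lie on a line, with $h\ge32s$. In the final tree, all of $B(x,s/2)$ is within $9s$ steps of $x$.

Let $F'$ be the tree at the end of this line's subcall of scale $s$. Every vertex of $B(x,s)$ is within distance $s/32$ of $F'$.

No later line of scale at least $s$ adds a vertex of $B(x,3s/4)$. For suppose that its $i$-th vertex lies in that ball. Its far end is more than $s/32$ from $F'$, and so lies outside $B(x,s)$. Hence its $(i+s/4)$-th vertex exists and lies in $B(x,s)$. By (a), that vertex is at distance at least $s/12$ from $F'$, a contradiction.

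Now let $z\in B(x,s/2)$. By (d), applied to $s/32$, it has an ancestor $z'$ of scale at least $s$ within $s/4$ steps. Then $z'\in B(x,3s/4)$, so $z'\in F'$. By (a), $z'$ was not in the tree before the line of $x$ was added. By (b), it reaches that line within $4s$ steps, at distance at most $4s+3s/4$ from $x$. Since the line is a shortest path, $z$ is within $s/4+4s+(4s+3s/4)=9s$ steps of $x$.

**Conclusion of the proof.** Given $r\ge1$, let $s$ be the least scale with $s\ge2r$. Then $32\le s<64r$. By (d), every vertex $z$ has an ancestor of scale at least $32^2s$ within $256s$ steps.

If no line has such a scale, this ancestor is always $o$. Then the whole tree is within $512s$ steps of $z$.

Otherwise the first line of the construction, which contains $o$, has such a scale too. So by (a) the ancestor lies on a line longer than $32s$. At most $32s$ further steps lead to a vertex $x_h$ with $h\ge32s$. By (e), all of $B(x_h,r)$ is within $297s$ steps of $z$.

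In both cases the ball of $F$ around $z$ of radius $512s\le2^{15}r$ contains a ball of $H$ of radius $r$. ∎
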